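# The Realized Risk of Sequential Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods can now attach statistical guarantees to a whole object detection pipeline. Sequential Conformal Risk Control (SeqCRC) tunes a confidence threshold and then an error margin on the same data, and remains valid in expectation. A detector, however, is calibrated once. We ask what this reuse of data costs for the risk realized on that one calibration set. First, we prove finite-sample tail bounds that need no second split, grid, or smoothness. Then, we find the exact asymptotic worst case. If the level is lowered by $z$ standard errors, the largest probability of missing the target converges to $\bar\Phi(z)+\frac{\theta}{2\pi}e^{-z^2/2}$. Here $\bar\Phi$ is the normal tail and $\theta\le\pi$ is an explicit angle that depends on the type of losses. Finally, we give a detector with three boxes per image for which SeqCRC, although valid on average, exceeds its level with probability tending to one.

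## I. Introduction

An object detector has several parameters that must be set in order: a confidence threshold selects boxes, and these boxes then receive margins and label sets. Conformal Risk Control (CRC) [2] tunes a single parameter. The SeqCRC method of Andéol, Mossina, Mazoyer and Gerchinovitz [1] tunes both steps on one calibration set. It computes two thresholds, whose loss budgets differ by one observation. The pessimistic threshold is deployed, and the optimistic one is used to calibrate the second step. The expected risk then obeys the same bound as for CRC.

As noted in [1], this expectation averages over calibration sets. For one parameter the distinction is well understood: the realized risk has a binomial-type tail [3], [4], and lowering the level by a normal quantile gives any desired confidence asymptotically. We ask whether the optimistic threshold makes data reuse free in this stronger sense too. It does not, but it reduces the cost to a constant that can be computed.

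After the related works and the setting (Section II), our contributions are the following.

1. In Section III-A, we bound the tail of the realized risk in finite samples. The required correction has the same order as for one parameter.
2. In Section III-B, we determine the exact asymptotic worst case for three classes of losses. This is our main result.
3. In Section IV, we show that SeqCRC can exceed its level on almost all calibration sets, and that no tail bound holds without the optimistic threshold.

The proofs are in the Appendix.

### A. Related Works

*High-probability control of several steps.* Learn then Test [5] applies multiple testing to a grid of parameters. The two-step procedures of [6] and [7] divide the error probability by the size of the first-step grid. Yang et al. [8] obtain the exact law of the realized coverage when every step uses a fresh fold. To our knowledge, no calibration-conditional guarantee was known for SeqCRC.

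*Control in expectation.* MultiRisk [9] handles any number of sequential thresholds under a different monotonicity pattern. Non-monotone losses are treated through stability in [10] and through grids in [11].

*Tools.* The Gaussian probability in our limit is classical. It is a planar case of Hotelling's tube formula [12], and for $\theta=\pi/2$ it is the maximal type I error of an adaptively extended trial [13]. Choosing a correlation as a function of an earlier error is also the adversary's strategy in the Gaussian model of [14]. What we prove is that this Gaussian picture governs SeqCRC uniformly over distributions and losses. For this we use the zero-bias kernel [15] and the concentration inequality approach to Stein's method [16].

## II. Setting: SeqCRC and Its Realized Risk

The localization and classification steps of SeqCRC run in parallel, so we study one of them. We write $\lambda,L,\alpha$ for the confidence parameter, loss and level, and $\mu,M,\beta$ for those of the second step.

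**Assumption 1.** The calibration examples $Z_1,\dots,Z_n$ are i.i.d. with law $P$. The losses $L_i:[0,1]\to[0,1]$ and $M_i:[0,1]\times[0,\bar\mu]\to[0,1]$ are given by fixed measurable functions of $Z_i$. They are non-increasing and right-continuous in each parameter, with $L_i(1)=0$ and $M_i(\lambda,\bar\mu)=0$.

We call such a triple $(P,L,M)$ a *problem*. Throughout, $\frac1{n+1}\le\alpha<\beta<\frac12$. With $t=(n+1)\alpha-1$ and $h=(n+1)\beta-1$, SeqCRC computes

$$
\lambda_+=\inf\Big\{\lambda:\sum_{i=1}^nL_i(\lambda)\le t\Big\},\qquad
\lambda_-=\inf\Big\{\lambda:\sum_{i=1}^nL_i(\lambda)\le t+1\Big\},\tag{1}
$$

$$
\mu_+=\inf\Big\{\mu:\sum_{i=1}^nM_i(\lambda_-,\mu)\le h\Big\}.\tag{2}
$$

Let $R(\lambda,\mu)=\mathbb E M(\lambda,\mu)$. The *realized risk* is the random variable

$$\mathcal R=R(\lambda_+,\mu_+),$$

that is, the expected test loss given the calibration set. The guarantee of [1] is $\mathbb E\mathcal R\le\beta$. We study $\mathbb P(\mathcal R>r)$ for a target $r>\beta$.

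**On the endpoint conditions.** They lose no generality. Setting $L_i(1)=0$ reproduces the convention $\inf\varnothing=1$ of [1]. Extending the range of $\mu$ to a new endpoint with zero loss does not change (2) when (2) was feasible.

**On the first-step risk.** In [1], the sum in (1) is replaced by the maximum of three sums: that of $L$, and those of the two second-step losses at $\bar\mu$. This gives (1) whenever $L$ dominates the other two, as in the experiments of [1]. In general, $\lambda_-$ and $\lambda_+$ are maxima of three thresholds. Then $\mathcal R$ is at most the realized risk obtained with the single first-step loss that determines $\lambda_-$. Bounds (3) and (6) below therefore hold for the general rule with a factor of 3.

**On monotonization.** If $M$ is a monotonized loss as in [1], the risk of the original loss is at most $\mathcal R$. Our upper bounds then apply to it.

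## III. Calibration-Conditional Guarantees

### A. Finite-sample bounds

Let $\mathrm{kl}(\beta\|r)=\beta\ln\frac\beta r+(1-\beta)\ln\frac{1-\beta}{1-r}$.

**Theorem 1.** *Let $\beta<r\le\frac12$ and $D=(n+1)\,\mathrm{kl}(\beta\|r)$. For every problem,*

$$
\mathbb P(\mathcal R>r)\le\min\left\{\left\lceil\frac{(n+1)(r-\beta)}{1-r}\right\rceil,\ 626\,(1+D)\right\}e^{-D}.\tag{3}
$$

*Proof.* See Appendix B.

The exponent is that of the one-step Chernoff bound. The first prefactor is the useful one at ordinary sample sizes. For $n=2500$, $r=0.05$ and $\beta=0.034$, it gives a bound below $0.025$. Both second-step risks are then at most $0.05$ with probability at least $0.95$.

The second prefactor, whose constant is not optimized, shows that no $\ln n$ term is needed. Since $\mathrm{kl}(\beta\|r)\ge(r-\beta)^2/(2r)$, a correction $r-\beta$ of order $\sqrt{r\ln(2/\delta)/n}$ gives confidence $1-\delta$.

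### B. The exact worst case

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Writing $o_p=p/(1-p)$, define for $0<p\le q\le\frac12$

$$
\theta(p,q)=\arcsin\sqrt{o_p/o_q}+\arcsin\sqrt{o_po_q},\qquad
\Psi_\theta(z)=\bar\Phi(z)+\frac{\theta}{2\pi}e^{-z^2/2}.\tag{4}
$$

A loss is *binary* if it takes values in $\{0,1\}$. We consider three classes of problems.

| Class | Restriction | Scale $\sigma$ | Angle $\theta$ |
|---|---|---|---|
| (a) | $L$ and $M$ binary | $\sqrt{r(1-r)}$ | $\theta(\alpha,r)$ |
| (b) | $M$ binary | $\sqrt{r(1-r)}$ | $\theta(r,r)=\frac\pi2+\arcsin o_r$ |
| (c) | $\operatorname{Var}M(\lambda,\mu)\le\sigma^2$ for all $\lambda,\mu$ | any value in $(0,r]$ | $\theta(\frac12,\frac12)=\pi$ |

For example, the thresholded localization loss of [1] belongs to (a) when combined with the box-count-threshold loss, and to (b) when combined with box-count-recall.

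**Theorem 2.** *Fix $0<\alpha<r\le\frac12$ and $z>0$, and run SeqCRC at level $\beta=r-z\sigma/\sqrt n$. For each of the classes (a), (b) and (c),*

$$
\lim_{n\to\infty}\ \sup_{\text{problems in the class}}\ \mathbb P(\mathcal R>r)=\Psi_\theta(z).\tag{5}
$$

*Moreover, with $\sigma=\sqrt{r(1-r)}$,*

$$
\limsup_{n\to\infty}\ \sup_{\text{all problems}}\ \mathbb P(\mathcal R>r)\le\Psi_\pi(z).\tag{6}
$$

*Proof.* See Appendix C.

One-step calibration corresponds to $\theta=0$, so the second term of $\Psi_\theta$ is the price of reusing the data. It arises as follows. The selected threshold reveals the standardized sampling error $N_1$ of the confidence risk. At a fixed threshold, the second-step error behaves like $N_1\cos\vartheta+N_2\sin\vartheta$, with $N_2$ an independent normal variable. Monotonicity does not restrict how $\vartheta$ varies with the threshold, because a drop in the loss is offset by a smaller margin. The worst problem thus picks the worst available angle for each value of $N_1$.

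The difficulty is to show that nothing besides $N_1$ is revealed. This is false for $\lambda_+$ alone (Proposition 2). However, a failure of SeqCRC is a failure at every threshold in $[\lambda_-,\lambda_+]$, so the analysis can average over that interval. The gap between the two budgets is wide enough to carry the zero-bias kernel of any $[0,1]$-valued loss, and averaging with this kernel removes the finer information.

### C. Discussion

The table gives the multiplier $z$ needed for asymptotic confidence $1-\delta$, at the levels $\alpha=0.02$ and $r=0.05$ used in [1]. The last two rows give the normal multipliers of the usual alternatives.

| | $\delta=0.1$ | $\delta=0.05$ | $\delta=0.01$ |
|---|---|---|---|
| One step | 1.28 | 1.64 | 2.33 |
| SeqCRC, class (a) | 1.52 | 1.87 | 2.54 |
| SeqCRC, class (b) | 1.73 | 2.07 | 2.71 |
| SeqCRC, class (c) and bound (6) | 1.95 | 2.27 | 2.88 |
| Two equal splits | 1.81 | 2.33 | 3.29 |
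| Bonferroni over 100 thresholds | 3.09 | 3.29 | 3.72 |

Applying the one-step correction for $\delta=0.05$ to SeqCRC can fail with probability about $0.18$. With the right correction, at $\delta=0.05$ or $0.01$, SeqCRC needs less slack than equal splitting even in the worst case, and its first step keeps all the data. The Bonferroni approach needs more slack, but also allows the threshold to be chosen freely after seeing the data.

## IV. Two Examples

The extremal problems in Theorem 2 depend on $n$. The effect of reuse also occurs for a fixed detector, with components taken from [1].

**Proposition 1.** *Fix $0<\alpha<\beta<\frac12$. Use the box-count-threshold loss, Hausdorff matching, additive margins and the pixel-wise loss. There are an image distribution and a detector, with at most three objects and three predictions per image, such that*

$$
\sqrt n\,(\mathcal R-\beta)\ \Rightarrow\ \tfrac\beta4\sqrt{\alpha(1-\alpha)}\;|N_1|,
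$$

*where $N_1$ is standard normal. In particular, $\mathbb P(\mathcal R>\beta)\to1$.*

The bound $\mathbb E\mathcal R\le\beta$ survives because of an event of probability $O(n^{-1/2})$. On that event the margin is calibrated for a poor box and deployed around a better one.

**Proposition 2.** *Let $t>0$ and $\varepsilon>0$. There is a problem for which replacing $\lambda_-$ by $\lambda_+$ in (2) gives $\mathcal R\ge1-\varepsilon$ on every calibration set.*

Both propositions are proved in Appendix D. A failure of the analogous plug-in rule, for other losses, appears in [9].

## V. Conclusion & Future Works

The optimistic threshold of SeqCRC turns a rule with no guarantee into one whose realized risk has an upper tail at the usual scale. It does not restore the one-step law, and Theorem 2 identifies the difference.

For unrestricted losses and $r<\frac12$, our results only place the worst case between $\Psi_{\theta(r,r)}$ and $\Psi_\pi$. Our constants are optimal for adjusting the level of SeqCRC, and we make no claim about other procedures. Finally, since $\Psi_\pi(z)\le e^{-z^2/2}$, it is natural to ask whether Hoeffding's bound $e^{-2n(r-\beta)^2}$ holds for SeqCRC at every sample size.

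## Appendix: Proofs

Let $E=\{\mathcal R>r\}$. We attach to each example two independent uniform variables $U,U'$, used only in the analysis, and keep the notation $P$ for the enlarged law. A subscript $-i$ on a sum means that example $i$ is left out.

### A. A selection inequality

**Reparametrizing the first step.** Put $L(0-)=1$. For $x\in[0,n]$, let $\lambda(x)=\min\{\lambda:n\mathbb EL(\lambda)\le x\}$. This function is non-increasing, and $n\mathbb EL(\lambda(x))\le x\le n\mathbb EL(\lambda(x)-)$. Define

$$
\ell(x)=\begin{cases}L(\lambda(x)-)&\text{if }U<\omega(x),\\ L(\lambda(x))&\text{otherwise,}\end{cases}
$$

where $\omega(x)\in[0,1]$ is the smallest value for which $\mathbb E\ell(x)=x/n$. Then $\ell$ is non-decreasing, and binary if $L$ is. Since its mean is continuous, it is almost surely continuous at any fixed point. Set

$$g(x)=\sum_i\ell_i(x),\qquad \hat x(y)=\inf\{x:g(x)\ge y\},\qquad s_x^2=\operatorname{Var}g(x),\qquad s=s_t.$$

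The increments of $\ell$ lie in $[0,1]$, so

$$
n\,\mathbb E(\ell(x)-\ell(t))^2\le|x-t|,\qquad |s_x-s|\le\sqrt{|x-t|}.\tag{7}
$$

**Reducing the second step to one sum.** Let

$$V^0(x)=\inf\{M(\lambda(x),\mu):R(\lambda(x),\mu)>r\},$$

with $V^0=1$ if there is no such $\mu$. When such $\mu$ exist, $V^0$ is a decreasing limit of losses with mean above $r$. Hence $\mathbb EV^0\ge r$ in either case.

In classes (a) and (b) put $V=V^0\,\mathbb 1\{U'<r/\mathbb EV^0\}$, and otherwise put $V=rV^0/\mathbb EV^0$. Then $0\le V\le V^0$ and $\mathbb EV(x)=r$. In (a) and (b), $V$ is binary. In every case of Theorem 2, $\operatorname{Var}V(x)\le\sigma^2$. Let $W(x)=\sum_iV_i(x)$.

Suppose that $E$ holds and $\lambda(x)\in[\lambda_-,\lambda_+]$. Then $R(\lambda(x),\mu_+)\ge\mathcal R>r$, so $V_i(x)\le M_i(\lambda(x),\mu_+)\le M_i(\lambda_-,\mu_+)$. By (2),

$$
W(x)\le h\quad\text{on }E,\text{ whenever }\lambda(x)\in[\lambda_-,\lambda_+].\tag{8}
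$$

**Lemma 1.** *Almost surely, $\lambda(\hat x(y))\in[\lambda_-,\lambda_+]$ for all $y\in(t,t+1]$. Moreover, for every Borel function $w\ge0$,*

$$
\mathbb E\Big[\mathbb 1_E\int_t^{t+1}w(\hat x(y),y)\,dy\Big]\le\int_0^n\sup_{v\in[0,1]}\mathbb E\big[w(x,g_{-1}(x)+v)\,\mathbb 1\{W_{-1}(x)\le h\}\big]\,dx.\tag{9}
$$

*Proof.* We have $\sum_iL_i(\lambda(x))\le g(x)\le\sum_iL_i(\lambda(x)-)$. Thus $g(x)\le t+1$ implies $\lambda(x)\ge\lambda_-$, and $g(x)>t$ implies $\lambda(x)\le\lambda_+$.

Almost surely, $g(0)=0$, $g(n)=n$, and $g$ is continuous at $0$, at $n$, and at the countably many discontinuities of $\lambda(\cdot)$. If $g$ is continuous at $\hat x(y)$, it equals $y$ there and both implications apply. Otherwise $\hat x(y)$ is an interior continuity point of $\lambda(\cdot)$. We then apply the first implication on its left, the second on its right, and take limits.

Next let $\tau_i(v)=\inf\{x:\ell_i(x)\ge v\}$. By independence, almost surely no two of the $\ell_i$ share a discontinuity. On that event, for every $F\ge0$,

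$$
\int_0^nF(\hat x(y),y)\,dy=\sum_i\int_0^1F\big(\tau_i(v),\,g_{-i}(\tau_i(v))+v\big)\,dv.
$$

Indeed, on both sides the first argument is distributed according to the Stieltjes measure $dg=\sum_id\ell_i$. At a continuity point $x$ of $g$, the second argument is $g(x)$. At a jump, it sweeps $(g(x-),g(x+))$ uniformly.

Take $F(x,y)=w(x,y)\mathbb 1\{W(x)\le h\}$. By (8) and the first claim, the left side dominates the variable inside the left expectation of (9). In the $i$-th term on the right, use $W_{-i}\le W$ and the independence of $\tau_i$ from the other examples. Since $\sum_i\mathbb E[d\ell_i]=dx$, we obtain (9). ∎

### B. Proof of Theorem 1

**Step 1: a moment bound.** We extend the oracle argument of [1] to $m$ test examples $Z_{n+1},\dots,Z_{n+m}$. For $1\le j,k\le m$, let

$$
\lambda^k=\inf\Big\{\lambda:\sum_{i\le n+m}L_i(\lambda)\le t+k\Big\},\qquad
\mu^k_j=\inf\Big\{\mu:\sum_{i\le n+j}M_i(\lambda^k,\mu)\le h+j\Big\}.
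$$

Choose $k$ with $k-1\le\sum_jL_{n+j}(\lambda_+)\le k$. Then $\lambda^k\le\lambda_+$. For $\lambda<\lambda_-$, the calibration sum exceeds $t+1$ and the test sum is at least $k-1$, so $\lambda^k\ge\lambda_-$. It follows that $\mu^k_j\le\mu_+$ for all $j$. Therefore

$$
\mathbb E\mathcal R^m=\mathbb E\prod_{j=1}^mM_{n+j}(\lambda_+,\mu_+)\le\sum_{k=1}^m\mathbb E\prod_{j=1}^mM_{n+j}(\lambda^k,\mu^k_j).
$$

Fix $k$. The pair $(\lambda^k,\mu^k_j)$ and all factors after the $j$-th are symmetric in the first $n+j$ examples. Averaging over permutations of these examples, successively for $j=1,\dots,m$, bounds the contribution of the $j$-th factor by $(h+j)/(n+j)$. Hence

$$
\mathbb E\mathcal R^m\le m\prod_{j=1}^m\frac{h+j}{n+j}.
$$

The function $f(u)=\ln\frac{(n+1)\beta+u}{r(n+1+u)}$ is increasing and vanishes at $u^*=(n+1)(r-\beta)/(1-r)$. Direct integration gives $\int_0^{u^*}f=-D$. For $m=\lceil u^*\rceil$, Markov's inequality yields

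$$\mathbb P(E)\le m\exp\Big(\sum_{j=0}^{m-1}f(j)\Big)\le me^{-D}.$$

**Step 2: a change of measure.** Fix $x$ and let $Q$ have density

$$
\rho=V\frac\beta r+(1-V)\frac{1-\beta}{1-r}\ \ge\ \Big(\frac\beta r\Big)^V\Big(\frac{1-\beta}{1-r}\Big)^{1-V}
$$

with respect to $P$, where $V=V(x)$. On $\{W_{-1}(x)\le h\}$ we get $\prod_{i\ge2}\rho_i\ge e^D\frac{r(1-r)}{\beta(1-\beta)}\ge e^D$. Lemma 1 with $w(x,y)=\mathbb 1\{t\le y\le t+1\}$ gives

$$
\mathbb P(E)\le e^{-D}\int_0^n\gamma(x)\,dx,\qquad\gamma(x)=\sup_{y\in[t-1,t]}Q^{\otimes n}\big(g_{-1}(x)\in[y,y+1]\big).
$$

Let $\bar g$ and $\varsigma^2$ be the mean and variance of $g(x)$ under $Q^{\otimes n}$. Put $d=\sqrt D$ and $u=|x-t|$. The standard Hellinger bound and convexity give

$$n\mathbb E(\sqrt\rho-1)^2\le n\mathbb E[\rho\ln\rho]\le n\,\mathrm{kl}(\beta\|r)\le d^2.$$

Write $\bar g-x=n\mathbb E[(\ell(x)-x/n)(\rho-1)]$ and $\rho-1=(\sqrt\rho-1)^2+2(\sqrt\rho-1)$. By Cauchy–Schwarz, $|\bar g-x|\le d^2+2ds_x$. For $c\in[0,1]$, the $L^2(P)$ norms of $(\ell(x)-c)\sqrt\rho$ and $\ell(x)-c$ differ by at most $d/\sqrt n$. Minimizing over $c$ gives $|\varsigma-s_x|\le d$. With (7),

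$$
|\bar g-x|\le d^2+2d(s+\sqrt u),\qquad|\varsigma-s|\le d+\sqrt u.\tag{10}
$$

**Step 3: integration.** Let $b=1+d$ and $u_0=20b^2+8bs$. Suppose first that $u\ge u_0$. By (10) and $2d\sqrt u\le u/4+4d^2$, the distance from $\bar g$ to $[t-1,t+2]$ is at least $u/2$. Lemma 2 below gives $\gamma(x)\le144(s^2+b^2+u)/u^3$. This region contributes at most

$$288\Big(\frac{s^2+b^2}{2u_0^2}+\frac1{u_0}\Big)\le288\Big(\frac1{128}+\frac1{20}\Big)\le17.$$

Now consider $u<u_0$. If $s\le16b$, this region contributes at most $2u_0\le296b^2$. If $s>16b$, then $\sqrt{u_0}\le0.77s$, so $\varsigma\ge s/6$ by (10). Lemma 2 then bounds the contribution by $12u_0/s\le111b$.

In total, $\int\gamma\le313b^2\le626(1+D)$. ∎

### C. Proof of Theorem 2

Let $N_1,N_2$ be independent standard normal variables. For a closed interval $\Theta\subset[0,\pi]$ of length $\theta$, put

$$\psi_z(a)=\sup_{\vartheta\in\Theta}\mathbb P(a\cos\vartheta+N_2\sin\vartheta\ge z).$$

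By Lemma 3 below, $\int\varphi\psi_z=\Psi_\theta(z)$.

Steps 1–3 prove the upper bounds, with $\theta=\pi$ for (6). We take an arbitrary problem for each $n$ and pass to subsequences freely. We may thus assume that $s\to\infty$ or that $s$ is bounded. Fix $\eta\in(0,z/2)$ and $A>1$, and set

$$Y_i(x)=\frac{r-V_i(x)}{\sigma\sqrt n},\qquad T(x)=\sum_iY_i(x).$$

**Step 1: the available angles.** The angle between two random variables is the arccosine of their correlation, or $\pi/2$ if one is constant. We claim that, as $x$ varies, the angle between $-V(x)$ and $\ell(t)$ stays in an interval of length $\theta+o(1)$.

- For $\theta=\pi$ there is nothing to prove.
- In (b), two binary variables of mean $r$ have correlation at least $-o_r$, hence angle at most $\theta(r,r)$. The claim follows from the triangle inequality for angles.
- In (a), $0\le\mathbb E[\ell(t)V(x)]\le t/n$ and $t/n\to\alpha$. So the correlation lies in $[-\sqrt{o_\alpha/o_r},\sqrt{o_\alpha o_r}]$, up to $o(1)$.

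These arguments, and the bound $\operatorname{Var}V\le\sigma^2+o(1)$, remain valid if $P$ is conditioned on an event of probability $1-o(1)$.

Along a subsequence the intervals converge to some $\Theta$ of length $\theta$. The Gaussian limits below will then have the form $(N_1,\kappa N_1+\kappa'N_2)$, where $(\kappa,\kappa')=\varrho(\cos\vartheta,\sin\vartheta)$ with $0\le\varrho\le1$ and $\vartheta\in\Theta$. For any such pair and any $z'>0$,

$$
\mathbb P(\kappa a+\kappa'N_2\ge z')\le\psi_{z'}(a).\tag{11}
$$

**Step 2: the case $s\to\infty$.** Let $x_1=t-As$ and $x_2=t+As$. These lie in $[0,n]$ for large $n$, since $s\le\sqrt n/2$. Let $\Omega=\{g(x_1)\le t,\ g(x_2)\ge t+1\}$. By (7) and Chebyshev's inequality, $\mathbb P(\Omega^c)\le2/A^2+o(1)$.

We apply Lemma 1 with the zero-bias weights

$$
w(x,y)=\frac n{s^2}K_x(t+1-y)\,\mathbb 1\{x_1\le x\le x_2\},\qquad K_x(u)=\operatorname{Cov}\big(\ell(x),\mathbb 1\{\ell(x)>u\}\big)\ge0.
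$$

*Step 2.a: the left side of (9).* On $\Omega$, we have $\hat x(y)\in[x_1,x_2]$ for all $y\in(t,t+1]$. For $x$ in this interval,

$$K_x(u)\ge\mathbb E[\ell(x_1)\mathbb 1\{\ell(x_1)>u\}]-\frac{x_2}n\,\mathbb P(\ell(x_2)>u).$$

The integral of this lower bound over $u\in[0,1]$ is $\mathbb E\ell(x_1)^2-(x_2/n)^2\ge(s^2-4As)/n$. The left side of (9) is therefore at least $(1-4A/s)\,\mathbb P(E\cap\Omega)$.

*Step 2.b: the right side of (9).* Substitute $x=t-as$ with $|a|\le A$. Put $X_i=(\ell_i(x)-x/n)/s$ and $S=\sum_iX_i$, and omit the argument $x$ from $Y_i$ and $T$.

Choose a smooth $f$ with $\mathbb 1_{[z-\eta,\infty)}\le f\le\mathbb 1_{[z-2\eta,\infty)}$. For large $n$, $W_{-1}(x)\le h$ implies $f(T-Y_1)=1$. With $a'=a+(1-v)/s$, the definition of $K_x$ gives

$$K_x\big(t+1-v-g_{-1}(x)\big)=s\,\mathbb E\big[X_1\mathbb 1\{S>a'\}\mid\text{examples }2,\dots,n\big].$$

By symmetry, the right side of (9) is at most $\int_{-A}^A\sup_vI_n(a,v)\,da$, where

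$$
\begin{aligned}
I_n(a,v)&=\sum_i\mathbb E\big[X_i\mathbb 1\{S>a'\}f(T-Y_i)\big]\\
&=\mathbb E\Big[\mathbb 1\{S>a'\}\Big(Sf(T)-f'(T)\sum_iX_iY_i\Big)\Big]+O(n^{-1/2}).
\end{aligned}
$$

The second line uses Taylor's formula, $|Y_i|\le1/(\sigma\sqrt n)$, and $\operatorname{Var}S\to1$ from (7). In particular, $I_n$ is uniformly bounded.

Fix $a$ and any sequence $v_n$. The summands $(X_i,Y_i)$ tend to zero uniformly. By Lindeberg's theorem, every subsequence has a further one along which $(S,T)\Rightarrow(N_1,\kappa N_1+\kappa'N_2)$, with convergence of covariances. By (7), replacing $\ell(x)$ by $\ell(t)$ changes $S$ by $o(1)$ in $L^2$, so (11) applies. Also $\sum_iX_iY_i\to\kappa$ in $L^2$, since its variance is $O(1/n)$.

Let $F(u)=\mathbb Ef(\kappa u+\kappa'N_2)$. By uniform integrability,

$$
I_n(a,v_n)\to\int_a^\infty\big(uF(u)-F'(u)\big)\varphi(u)\,du=\varphi(a)F(a)\le\varphi(a)\psi_{z-2\eta}(a).
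$$

The reverse Fatou lemma gives $\limsup\mathbb P(E)\le2/A^2+\Psi_\theta(z-2\eta)$. Let $A\to\infty$ and $\eta\to0$.

**Step 3: the case of bounded $s$.** Here $g$ need not be asymptotically normal, so we separate its large terms. Let $I=[t-A,t+A]$ and $\Omega=\{g(t-A)\le t,\ g(t+A)\ge t+1\}$. By (7),

$$\mathbb P(\Omega^c)\le2(s+\sqrt A)^2/(A-1)^2.$$

Let $\xi=\sup_{x\in I}|\ell(x)-t/n|$. The supremum is attained at an endpoint, so $\mathbb E\xi^2=O(1/n)$. Call an example *exceptional* if $\xi>n^{-1/8}$. This has probability $O(n^{-3/4})$.

Let $P'$ be $P$ conditioned on not being exceptional. Replace each exceptional example by an independent draw from $P'$, and use primes for the new sample. It is i.i.d. with law $P'$, and independent of the σ-field $\mathcal F$ generated by the indices and values of the exceptional examples. We take $\Theta$ from Step 1 applied to $P'$. Define

$$
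\Sigma=\sum_i\big(\ell_i'(t)-\mathbb E'\ell(t)\big),\qquad e(x)=n\mathbb E'\ell(x)+\sum_{i\text{ exceptional}}\big(\ell_i(x)-t/n\big).
$$

The function $e$ is $\mathcal F$-measurable. We claim that $\sup_I|g-\Sigma-e|\to0$ in probability. The difference consists of two terms.

- The first is $-\sum_{i\text{ exceptional}}(\ell_i'(x)-t/n)$. Its supremum in absolute value has mean $O(n^{1/4}\,\mathbb E'\xi)=O(n^{-1/4})$.
- The second is the centered version of $\sum_i(\ell_i'(x)-\ell_i'(t))$. Each summand is at most $2n^{-1/8}$ in absolute value, and their absolute means total $O(A)$. Its variance thus tends to zero. The uncentered sum is monotone in $x$, and its mean is 2-Lipschitz for large $n$. Convergence on finite grids therefore implies uniform convergence.

For each integer $k$, let $\tilde x_k=\inf\{x\in I:k/4+e(x)\ge t+\frac12\}$, with $\inf\varnothing=t+A$. This point is $\mathcal F$-measurable. Suppose that $\Omega$ holds, $\sup_I|g-\Sigma-e|\le\frac18$, and $|\Sigma-k/4|\le\frac18$. Then

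$$\hat x(t+\tfrac14)\le\tilde x_k\le\hat x(t+\tfrac34).$$

By Lemma 1 and monotonicity of $\lambda(\cdot)$, we have $\lambda(\tilde x_k)\in[\lambda_-,\lambda_+]$. By (8), $E$ then implies $T(\tilde x_k)\ge z$.

Let $T'(x)=\sum_i(\mathbb E'V(x)-V_i'(x))/(\sigma\sqrt n)$. Then $\sup_x|T-T'|=O_P(n^{-1/4})$. Conditioning on $\mathcal F$ gives

$$
\mathbb P(E)\le\mathbb P(\Omega^c)+\mathbb P(|\Sigma|>A)+\sum_{|k|\le4A+1}\sup_x\mathbb P\big(|\Sigma-\tfrac k4|\le\tfrac18,\ T'(x)\ge z-\eta\big)+o(1).
$$

We may assume that $\operatorname{Var}\Sigma\to\bar s^2$, where $\bar s\le\limsup s$. For any sequence $x_n$, Lindeberg's theorem shows that each limit point of $(\Sigma,T'(x_n))$ has the form $(\bar sN_1,\kappa N_1+\kappa'N_2)$, with (11) valid. If $\bar s=0$, any $\vartheta\in\Theta$ gives such a representation.

By the portmanteau theorem, the $k$-th term has limit superior at most $\mathbb E[\mathbb 1\{|\bar sN_1-\frac k4|\le\frac18\}\psi_{z-\eta}(N_1)]$. These events are almost surely disjoint, so the sum has limit superior at most $\Psi_\theta(z-\eta)$. Letting $A\to\infty$ and $\eta\to0$ completes the upper bounds.

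**Step 4: the lower bounds.** Take $(p,q)=(\alpha,r)$, $(r,r)$ and $(\frac12,\frac12)$ in classes (a), (b) and (c) respectively. Put $c_1=\sigma/\sqrt{q(1-q)}$ and $c_0=r-qc_1$. Thus $(c_0,c_1)$ equals $(0,1)$ in (a) and (b), and $(r-\sigma,2\sigma)$ in (c).

Let $Z$ be uniform on $[0,1)$, and define

$$L(\lambda)=\frac\alpha p\,\mathbb 1\{Z<1-\lambda\},\qquad a(\lambda)=\frac{\sqrt n\,(\lambda-1+p)}{\sqrt{p(1-p)}}.$$

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_J$, each containing its finite left endpoint, and choose $u_1,\dots,u_J\in(0,p)$. Set $\bar\mu=J$ and $M(\lambda,J)=0$. For $a(\lambda)\in I_j$ and $\mu<J$, set

$$M(\lambda,\mu)=c_0+c_1\mathbb 1\{(Z-u_j)\bmod1<J-j+1-\mu\}.$$

If this indicator is 1 for the index $j+1$, then it is 1 for the index $j$. So Assumption 1 holds, and the problem lies in the required class. Define

$$
S=\frac{\sum_i(\mathbb 1\{Z_i<p\}-p)}{\sqrt{np(1-p)}},\qquad T_j=\frac{\sum_i(q-\mathbb 1\{u_j\le Z_i\le u_j+q\})}{\sqrt{nq(1-q)}}.
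$$

The values $1-\lambda_\pm$ are order statistics of rank $np+O(1)$. By Bahadur's representation [17], such an order statistic equals $2p-F_n(p)+o_P(n^{-1/2})$, where $F_n$ is the empirical distribution function. Hence $a(\lambda_\pm)=S+o_P(1)$.

When both $a(\lambda_\pm)$ lie in $I_j$, (2) shows that $\mathcal R>r$ if and only if $nr-\sigma\sqrt n\,T_j\le h$. This reads $T_j\ge z+O(n^{-1/2})$. The correlation of $S$ and $T_j$ is

$$\cos\vartheta_j=\frac{u_j-p(1-q)}{\sqrt{p(1-p)q(1-q)}}.$$

As $u_j$ ranges over $(0,p)$, it ranges over $(-\sqrt{o_p/o_q},\sqrt{o_po_q})$. So $\vartheta_j$ ranges over the interior of an interval $\Theta$ of length $\theta(p,q)$. By the central limit theorem,

$$
\mathbb P(E)\to\sum_{j=1}^J\int_{I_j}\varphi(a)\,\mathbb P(a\cos\vartheta_j+N_2\sin\vartheta_j\ge z)\,da.
$$

For interior angles the integrands are continuous in $a$. Their supremum over a countable dense set of angles is $\varphi(a)\psi_z(a)$ for $a\ne\pm z$. Taking enough angles and then a fine partition, we bring the limit arbitrarily close to $\int\varphi\psi_z=\Psi_\theta(z)$. ∎

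### D. Proofs of the examples

**Proposition 1.** Let $Z$ be uniform on $[0,1]$, $B=\mathbb 1\{Z<\alpha\}$ and $c=\beta/4$. The image contains $2+B$ objects, stacked vertically, with a common horizontal extent of width 1.

The detector returns three boxes, with confidences $1$, $\alpha$ and $Z$. For $j=1,2$, box $j$ covers the stack except for a strip of width $a_j$ on its right, where

$$a_1=\tfrac78+c(B-\alpha),\qquad a_2=\tfrac58-c(B-\alpha).$$

Box 3 is far from the objects. The asymmetric Hausdorff distance from each object to box $j$ is $a_j$, and $\frac12<a_2<a_1<1$. All objects are therefore matched to box 2 if it is kept, and to box 1 otherwise. With the matched index $j$, the pixel-wise loss (the uncovered fraction of the objects) is $M=(a_j-\mu)_+$ for $\mu\in[0,1]$.

The box-count-threshold loss indicates that fewer boxes are kept than there are objects. For both values of $B$, it equals $\mathbb 1\{Z<1-\lambda\}$. Let $k=\lfloor(n+1)\alpha\rfloor$ and $\bar B=\frac1n\sum_iB_i$. Almost surely, box 2 is kept at $\lambda_+$ if and only if $n\bar B\ge k$, and at $\lambda_-$ if and only if $n\bar B\ge k+1$.

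Suppose that $n\bar B\ne k$ and that $n$ is large enough for $h/n\ge c$. The same box $j$ is then used for calibration and deployment, and $\mu_+$ is the sample mean of $a_j$ minus $h/n$. No loss is truncated at this margin. Since $j=1$ when $\bar B<\alpha$ and $j=2$ when $\bar B>\alpha$,

$$\mathcal R=\beta-\frac{1-\beta}n+c\,|\bar B-\alpha|.$$

Finally, $\mathbb P(n\bar B=k)=O(n^{-1/2})$, and the central limit theorem concludes. ∎

**Proposition 2.** Let $Z$ be uniform on $\{1,\dots,N\}$ with $N\ge n/\varepsilon$. Put $c=t/n$ and $L(\lambda)=(c+c(n+1)^{-Z}-\lambda)_+$. Then $\lambda_+=\frac cn\sum_i(n+1)^{-Z_i}$. By uniqueness of finite expansions in base $n+1$, this determines the set of observed values.

List the possible values of $\lambda_+$ as $\lambda_1<\dots<\lambda_J$, with observed sets $A_1,\dots,A_J$. For $\lambda\in[\lambda_j,\lambda_{j+1})$ and $\mu\in[0,J]$, define

$$M(\lambda,\mu)=\mathbb 1\big\{\mu<J-j+\mathbb 1\{Z\notin A_j\}\big\},$$

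extending the first and last intervals to cover $[0,1]$. Assumption 1 holds. When $\lambda_+=\lambda_j$, the modified second step returns $\mu=J-j$. Its realized risk is $1-|A_j|/N\ge1-\varepsilon$. ∎

### E. Two technical lemmas

The first lemma is a variant of the concentration inequalities in [16].

**Lemma 2.** *Let $g$ be a sum of $n$ i.i.d. $[0,1]$-valued variables $\ell_i$, with mean $\bar g$ and variance $\varsigma^2$. Let $\gamma=\mathbb P(g_{-1}\in[y,y+1])$. Then $\gamma\le1/\varsigma$. If $\bar g$ is at distance at least $\Delta>0$ from $[y,y+2]$, then also $\gamma\le(6\varsigma^2+2)/\Delta^3$.*

*Proof.* The case $\varsigma=0$ is immediate. Let $f(u)=\min\{(u-y)_+,2\}$ and $K(u)=\operatorname{Cov}(\ell_1,\mathbb 1\{\ell_1>u\})$. Then $K\ge0$ and $\int_0^1K=\varsigma^2/n$, so

$$
\mathbb E[(g-\bar g)f(g)]=n\,\mathbb E\int_0^1K(u)f'(g_{-1}+u)\,du\ge\varsigma^2\gamma.
$$

The left side is unchanged if a constant is subtracted from $f$. Subtracting 1 bounds it by $\mathbb E|g-\bar g|\le\varsigma$. Subtracting $f(\bar g)$ bounds it by

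$$2\mathbb E\big[|g-\bar g|\mathbb 1\{|g-\bar g|\ge\Delta\}\big]\le\frac{2\mathbb E(g-\bar g)^4}{\Delta^3}\le\frac{2(3\varsigma^4+\varsigma^2)}{\Delta^3}.\qquad∎$$

The second lemma is the classical computation mentioned in Section I-A.

**Lemma 3.** *For $z>0$ and a closed interval $\Theta\subset[0,\pi]$ of length $\theta$, we have $\int\varphi\psi_z=\Psi_\theta(z)$.*

*Proof.* For fixed $a$, the sets $\{b:a\cos\vartheta+b\sin\vartheta\ge z\}$ are nested, because $\sin\vartheta\ge0$. So $\int\varphi\psi_z$ is the standard Gaussian measure of the union, over $\vartheta\in\Theta$, of the corresponding half-planes.

The part of this union with polar angle in $\Theta$ consists of the points of radius at least $z$, and has measure $\frac\theta{2\pi}e^{-z^2/2}$. The rest consists of two disjoint quadrants, one at each endpoint of $\Theta$, each of measure $\bar\Phi(z)/2$. ∎
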